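# Graph-Structured Multi-armed Bandit with Additional Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial multi-armed bandit (MAB) problems on a known undirected graph with $N$ arms. A play reveals the rewards of the played arm and its neighbors, and a budget allows $M-1$ additional observations per round at no cost. We introduce a graph parameter $H$, the *packing entropy*, and prove that every algorithm has regret $\Omega(\sqrt{T(H+\log N)})$ against a non-oblivious adversary when $T\ge N^3$. An upper bound, obtained through the minimax theorem, shows that this is tight within a factor $O(\sqrt{\log\log N})$ for every graph and every $M$. Earlier bounds leave a factor $\sqrt{\log N}$ even for $M=1$. We also construct graphs on which the remaining factor is attained. On any graph of average degree $d$, again for $T\ge N^3$, we prove the lower bound $\Omega\big(\sqrt{TN\log(e+d/M)/(M+d)}\big)$ with i.i.d. rewards. Thus the logarithm that the H-INF algorithm removes for chosen observations returns when most observations are dictated by a graph.

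## 1 INTRODUCTION

Two models lie between the classical multi-armed bandit (MAB) problem and the expert problem. In the first, the decision maker chooses which further rewards to see [14, 15]. In the second, a graph makes that choice, and playing an arm reveals its neighbors [1, 12]. The two kinds of feedback can occur together. For instance, displaying an advertisement gives information on similar ones, while a test website can be used for any advertisement.

For the first model, Yun, Proutiere, Ahn, Shin and Yi [15] proved that their H-INF algorithm has regret $O(\sqrt{T(N/M+\log N)})$ with $N$ arms, $M$ observations per round and $T$ rounds. This removed a logarithmic factor from the term $N/M$, and it is order-optimal. They suggested that their design might extend to graph-structured feedback.

This paper determines how far any such extension can go. We give the decision maker both a graph and a budget of additional observations, and we bound the minimax regret of each individual graph.

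### 1.1 Contributions

Throughout, the graph is fixed, known and undirected, and additional observations have no cost. All lower bounds assume $T\ge N^3$.

We first prove the lower bound $\Omega(\sqrt{T(H+\log N)})$, where $H$ is the packing entropy defined in Section 2. The adversary is non-oblivious, as in [15]. It charges each arm a small price for the information that playing it would currently reveal. A variant uses only i.i.d. rewards and gives a logarithmic factor in terms of the average degree.

We then prove an upper bound within a factor $O(\sqrt{\log\log N})$ of the lower bound. It recovers the rate of H-INF on the graph with no edges, and for $M=1$ it is never worse in order than that of [7]. The key step shows that the arms that are poorly observed at *some* time form a sparse subgraph in expectation. The algorithm comes from the minimax theorem, and we do not claim that it is efficient.

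Finally, we determine the regret of random graphs up to constants when $M$ is at most the degree parameter. We also construct graphs with $H=\Theta(\log N)$ whose regret for $M=1$ is $\Theta(\sqrt{T\log N\log\log N})$. Both general bounds are therefore attained.

### 1.2 Related Work

For $M=1$, Mannor and Shamir [12] showed that the regret lies between $\sqrt{\alpha T}$ and $\sqrt{\alpha T\log N}$ for large $T$, where $\alpha$ is the independence number. Eldowa et al. [7] replaced $\log N$ by $\log(eN/\alpha)$. Directed graphs [1] and short horizons [9] are understood up to logarithmic factors.

The closest lower bound is due to Chen, He and Zhang [6]. They proved that disjoint cliques of sizes $m_j$ have regret $\Theta(\sqrt{T\sum_j\log(m_j+1)})$. Their lower bound transfers to graphs containing mutually non-adjacent sets of these sizes. Ours contains this case for $T\ge N^3$ and needs no such sets. For cliques of very unequal sizes, their upper bound can be sharper than ours. Table 1 compares the results.

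*Table 1. Orders of (minimax regret)$^2/T$ for large $T$. The parameters $H\le U$ are defined in Section 2.*

| graph | budget | lower bound | upper bound |
|---|---|---|---|
| no edges | any $M$ | $N/M+\log N$ [14, 15] | $N/M+\log N$ [15] |
| disjoint cliques | $M=1$ | $\sum_j\log(m_j+1)$ [6] | $\sum_j\log(m_j+1)$ [6] |
| any | $M=1$ | $\alpha$ [12] | $\alpha\log(eN/\alpha)$ [7] |
| any (this paper) | any $M$ | $H+\log N$ | $H\log(eU/H)+\log N$ |

Several tools come from earlier work. Our lower bounds start from the planted arm of [2]. Section 4.3 switches off a bonus after enough observations, a device also used in [3]. The upper bound follows the Bayesian analysis of Thompson sampling [13], combined with the minimax theorem as in [4, 10]. That analysis was applied to graphs in [5, 11], and one-sided posterior increments appear in [5].

### 1.3 Organization

Section 2 defines the model and the graph parameters. Section 3 states and proves the general bounds. Section 4 treats particular graphs, and Section 5 concludes.

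## 2 PROBLEM FORMULATION

Let $G$ be a simple undirected graph on the arms $\{1,\dots,N\}$, with $N\ge2$. We write $\partial a$ for the set of neighbors of $a$. Fix an integer $1\le M\le N$.

In round $t$, an adversary selects rewards $X_a(t)\in[0,1]$, possibly at random and depending on past decisions. Simultaneously, the decision maker selects an arm $A_t$ and a set $B_t$ of additional arms, subject to $\sum_{s\le t}|B_s|\le(M-1)t$. She then sees the rewards of the arms in
$$\mathcal O_t=\{A_t\}\cup\partial A_t\cup B_t .$$
The regret is
$$R(T)=\max_a\mathbb E\Big[\sum_{t=1}^T\big(X_a(t)-X_{A_t}(t)\big)\Big],$$
and $R^\star(T)$ is its infimum over algorithms of the supremum over adversaries. When $G$ has no edges, this is the adversarial model of [15]. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

For $q\in[0,\infty)^N$, define
$$w_a(q)=Mq_a+\sum_{j\in\partial a}q_j .$$
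We call $q$ a *packing* if $w_a(q)\le1$ for every $a$ with $q_a>0$. With maxima taken over packings, let
$$\kappa=\max_q\sum_aq_a,\qquad H=\max_q\sum_aq_a\log\frac{e}{Mq_a},\qquad U=\kappa\log\frac{eN}{M\kappa},\qquad\rho=\frac H\kappa .$$
We call $H$ the **packing entropy**. With no edges, $\kappa=H=U=N/M$. For disjoint cliques and $M=1$, we have $H=\sum_j\log(em_j)$. By definition, every packing satisfies
$$\sum_aq_a\Big(\rho+\log\frac1{Mq_a}\Big)\le2H. \tag{1}$$

Let $\alpha_D$ be the largest number of arms inducing a subgraph with all degrees less than $D$. This is the $D$-independence number [8], and $\alpha_1=\alpha$. For integers $k\ge0$, put
$$\beta_k=\frac{\alpha_{2^kM}}{2^kM}.$$
The following relations are proved in Appendix A.

**Lemma 2.1.**

1. $1/2\le\kappa\le H\le U\le N/M$.
2. $\beta_0/2\le\kappa\le4\beta_0$.
3. $(\rho+k)\beta_k\le6H$ for all $k$, and $H\le8\sum_{k\ge0}\beta_k$.

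## 3 GENERAL GRAPHS

### 3.1 Regret Lower Bound

**Theorem 3.1.** *Let $T\ge N^3$. For every $G$, every $M$ and every algorithm:*

*i) some non-oblivious adversary forces*
$$R(T)\gtrsim\sqrt{T(H+\log N)};$$

*ii) for every integer $D\ge M$, some independent Bernoulli arms with i.i.d. rewards force*
$$R(T)\gtrsim\sqrt{T\Big(\frac{\alpha_D}{D}\log\frac{eD}{M}+\log N\Big)} .$$

The proof is given in Section 3.3. Intuitively, a packing describes a set of candidates for the best arm, of which one round inspects only bounded total weight. As candidates are discarded, the weights of the survivors grow, but the expected weight of a neighborhood does not. Additional observations become efficient only when individual weights reach order $1/M$. For arm $a$, this takes about $\log(1/(Mq_a))$ doublings.

In a graph of average degree $d$, at least half of the arms have degree at most $2d$. Taking $D=M+\lfloor2d\rfloor$ gives the following.

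**Corollary 3.2.** *If $G$ has average degree $d$ and $T\ge N^3$, then every algorithm satisfies, for some i.i.d. rewards,*
$$R(T)\gtrsim\sqrt{T\Big(\frac{N}{M+d}\log\Big(e+\frac dM\Big)+\log N\Big)} .$$

With $M+d$ freely chosen observations per round, H-INF attains this rate without the factor $\log(e+d/M)$. Hence its guarantee extends to no $d$-regular graph with $M\ll d\le N/\log N$.

### 3.2 Regret Upper Bound

**Theorem 3.3.** *Let $\Phi=\sum_{k\ge0}\sqrt{\beta_k/(\rho+k)}$. For all $G$, $M$ and $T\ge1$,*
$$R^\star(T)\lesssim\sqrt{T\big(\Phi\sqrt H+\log N\big)}\lesssim\sqrt{T\Big(H\log\frac{eU}{H}+\log N\Big)} .$$
*The bound is achieved with $|B_t|\le M-1$ in every round.*

The proof is given in Section 3.4. Since $U/H\le\log(2eN)$, Theorems 3.1 and 3.3 determine $R^\star(T)$ within a factor $O(\sqrt{\log\log N})$ for $T\ge N^3$.

Since $H\log(eU/H)\le U$, we also have $R^\star(T)\lesssim\sqrt{T(U+\log N)}$. This is the rate of [15] when there are no edges, and that of [7] when $M=1$.

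### 3.3 Proof of Theorem 3.1

Let $Y_a(t)\in\{-1,1\}$ be independent signals. Under $\mathbb P_0$ they are uniform. Under $\mathbb P_i$, the signals of arm $i$ have mean $\varepsilon$ and the others are uniform.

**The term $\log N$.** Suppose that $i$ is uniform among $n$ arms, that all signals are seen for $s$ rounds, and that $\varepsilon^2s\le\frac12\log n$. Let $L_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$. Any guess $I$ is correct with probability
$$\frac{\mathbb E_0[L_I]}n\le\frac1n\Big(\sum_i\mathbb E_0[L_i^2]\Big)^{1/2}=\Big(\frac{(1+\varepsilon^2)^s}{n}\Big)^{1/2}\le n^{-1/4}. \tag{2}$$
Take $n=N$, $\varepsilon^2=\log N/(2T)$ and $X_a=(1+Y_a)/2$. Some $i$ then gives regret at least $(1-2^{-1/4})\varepsilon T/2\gtrsim\sqrt{T\log N}$.

**Common setup.** Fix a packing $q$ with support $S$. For $i\in S$, put
$$\ell_i=\log\frac e{Mq_i},\qquad\theta_i=e^{1+\ell_i/2},\qquad h=\sum_{i\in S}q_i\ell_i,\qquad\varepsilon=\frac1{25}\sqrt{\frac hT}\le\frac1{25N}.$$
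We will force regret of order $\sqrt{hT}$. By the previous step, we may assume $h\ge24$. Since $\ell_i\ge1$,
$$Mq_i\theta_i=e^{2-\ell_i/2}\le5,\qquad\ell_iq_i\theta_i\le2e\le6. \tag{3}$$

Let $\mathcal F_t$ be generated by the internal randomness of the algorithm and the signals of the arms observed up to round $t$. In both constructions below, $X_a(t)$ is a fixed function of $Y_a(t)$ and of the past decisions and observed signals. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on $\mathcal F_t$ is therefore
$$L_i(t)=\prod_{s\le t:\ i\in\mathcal O_s}(1+\varepsilon Y_i(s)).$$
Let $\tau_i$ be the first time at which $L_i\ge\theta_i$. Each construction specifies stopping times $\sigma_i\le\tau_i\wedge T$. Define
$$u_i(t)=q_iL_i(t-1)\mathbf 1\{t\le\sigma_i\},\qquad\lambda_a(t)=\sum_{j\in\partial a}u_j(t),$$
with $u_i=0$ outside $S$. By (3), $u_i(t)\le5/M$ and $\lambda_a(t)\le5N$.

**Lemma 3.4.** *Suppose that $\mathbb E_0\sum_t\lambda_{A_t}(t)\le45T$, and that $\mathbb P_i(\sigma_i<\tau_i\wedge T)\le1/20$ for all $i\in S$. Then for some $i\in S$, the expected number of plays of $i$ under $\mathbb P_i$ is at most $T/2$.*

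*Proof.* Let $n_i$ count the observations of $i$ up to round $\sigma_i$. The played and additional arms account for at most $MT$ observations. Changing measure in each round gives
$$\sum_iq_i\mathbb E_i[n_i]=\mathbb E_0\sum_t\sum_{i\in\mathcal O_t}u_i(t)\le45T+MT\cdot\frac5M=50T .$$

For $L=L_i(\sigma_i)$, we have $\mathbb E_i[\log L]\le\varepsilon^2\mathbb E_i[n_i]$ and $\mathbb E_i[1/L]=1$. The variable $\log L-1+1/L$ is nonnegative, and it is at least $\ell_i/2$ when $\sigma_i=\tau_i$. With the weights $\pi_i=q_i\ell_i/h$, Markov's inequality yields
$$\sum_i\pi_i\mathbb P_i(\sigma_i=\tau_i)\le\frac{2\varepsilon^2}{h}\cdot50T=0.16 .$$
A second change of measure and (3) give
$$\sum_i\pi_i\mathbb E_i\sum_{t\le\sigma_i}\mathbf 1\{A_t=i\}=\frac1h\,\mathbb E_0\sum_t\sum_{i\in S}\ell_iu_i(t)\mathbf 1\{A_t=i\}\le\frac{6T}h\le\frac T4 .$$
Plays after round $\sigma_i$ require $\sigma_i<T$. The $\pi$-average of the expected number of plays is thus at most $(0.25+0.16+0.05)T\le T/2$. ∎

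**Proof for i).** Choose $q$ with $h=H$, let $\sigma_i=\tau_i\wedge T$, and set
$$X_a(t)=\frac12+\frac{Y_a(t)}4-\frac{\varepsilon}{16}\lambda_a(t)\qquad\text{for all arms }a.$$
These rewards lie in $[0,1]$, and the adversary can compute them from the past.

For $j\ne i$, the process $L_j$ is a mean-one martingale under both $\mathbb P_0$ and $\mathbb P_i$. Hence, for $i\in S$, both measures give
$$\mathbb E[\lambda_i(t)]\le\sum_{j\in\partial i}q_j\le1 .$$
If $\mathbb E_0\sum_t\lambda_{A_t}(t)\ge2T$, the regret under $\mathbb P_0$ against any arm of $S$ is at least $\varepsilon T/16$. Otherwise Lemma 3.4 applies. For the arm $i$ that it provides, the regret under $\mathbb P_i$ is at least
$$\frac\varepsilon4\cdot\frac T2-\frac{\varepsilon T}{16}=\frac{\varepsilon T}{16}\gtrsim\sqrt{HT}.$$

**Proof for ii).** Let $S$ attain $\alpha_D$, and let $q=1/(2D)$ on $S$. This is a packing with $h=\frac{\alpha_D}{2D}\log\frac{2eD}M$. All thresholds equal some $\theta\le7\sqrt D$. Set $X_a=(1+Y_a)/2$ on $S$, and $X_a=0$ elsewhere.

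Write $\bar L_j(t)=L_j(t\wedge\tau_j)\le2\theta$. Call $a\in S$ *crowded* at time $t$ if
$$\sum_{j\in\partial a\cap S}\bar L_j(t)>80D .$$
Let $\sigma_i$ be the minimum of $\tau_i$, $T$, and the first time at which a neighbor of $i$ in $S$ is crowded.

Then $\lambda_a(t)\le40$ for every $a\in S$. Indeed, either $a$ is not crowded at time $t-1$, or all its neighbors have $u_j(t)=0$.

Suppose that the algorithm plays outside $S$ at least $T/N$ times in expectation under $\mathbb P_0$. Its regret is then at least $T/(2N)\ge\frac12\sqrt{hT}$, and we are done. Otherwise $\mathbb E_0\sum_t\lambda_{A_t}(t)\le45T$.

It remains to check the second hypothesis of Lemma 3.4. Fix $i\in S$ and $a\in\partial i\cap S$. Since the signals are independent,
$$Z(t)=\prod_{j\in\partial a\cap S,\ j\ne i}\Big(1+\frac{\bar L_j(t)}{2\theta}\Big)$$
is a $\mathbb P_i$-martingale with $Z(0)\le e^{D/(2\theta)}$. We have $\bar L_i\le14D$, and $1+z\ge2^z$ on $[0,1]$. So $Z(t)\ge2^{66D/(2\theta)}$ when $a$ is crowded. By the maximal inequality, this ever happens with probability at most
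$$\exp\Big(-\frac{(66\log2-1)D}{2\theta}\Big)\le e^{-3\sqrt D}.$$
A union bound over the neighbors of $i$ in $S$ gives $De^{-3\sqrt D}\le e^{-3}<1/20$. Lemma 3.4 now provides $i$ such that the regret under $\mathbb P_i$ is at least $\varepsilon T/4\gtrsim\sqrt{hT}$. ∎

### 3.4 Proof of Theorem 3.3

**Step 1: Reduction to a Bayesian problem.** We may assume that rewards are binary, since the algorithm can replace each observed reward by an independent Bernoulli variable with that mean.

There are then finitely many deterministic algorithms with $|B_t|\le M-1$. There are also finitely many pairs consisting of a deterministic non-oblivious adversary and an arm $J$. By von Neumann's minimax theorem, it suffices to bound $\mathbb E\sum_t(X_J(t)-X_{A_t}(t))$ for an arbitrary known prior on these pairs.

Let $p_a(t)$ be the posterior probability of $J=a$ after round $t$. Each $p_a$ is a martingale. We use the following rule.

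> **Thompson sampling with additional observations.** In round $t+1$, draw $M$ arms independently from $p(t)$. Play the first one, and let $B_{t+1}$ consist of the others.

Write $\mathbb E_t$ for expectation given the first $t$ rounds, and put
$$\delta_a=p_a(t+1)-p_a(t),\qquad s_a^2=\mathbb E_t[(\delta_a^-)^2],\qquad w_a=w_a(p(t)).$$
We suppress the time index. Sums run over $0\le t<T$ and over arms with $p_a>0$.

Arm $a$ is observed with probability
$$o_a=1-\Big(1-p_a-\sum_{j\in\partial a}p_j\Big)(1-p_a)^{M-1}\ge1-e^{-w_a}\ge\frac{w_a}{1+w_a}.$$
The conditional regret of round $t+1$ is $\sum_ac_a$, where $c_a=\mathbb E_t[(\mathbf 1\{J=a\}-p_a)X_a]$. The new draws are conditionally independent of $(J,X)$. In particular, $\delta_a$ has mean zero given the draws. Therefore
$$o_ac_a=\mathbb E_t[\delta_aX_a\mathbf 1\{a\in\mathcal O\}]\le\mathbb E_t[\delta_a^+\mathbf 1\{a\in\mathcal O\}]=\mathbb E_t[\delta_a^-\mathbf 1\{a\in\mathcal O\}]\le s_a\sqrt{o_a}.$$
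The Bayesian regret is thus at most
$$\mathbb E\sum_{t,a}s_a+\mathbb E\sum_{t,a}\frac{s_a}{\sqrt{w_a}}. \tag{4}$$

The Bregman divergence of $y\log y$ from $p_a$ to $p_a+\delta_a$ is at least $(\delta_a^-)^2/(2p_a)$. Telescoping the entropy gives $\mathbb E\sum_{t,a}s_a^2/p_a\le2\log N$. By Cauchy–Schwarz, the first term of (4) is at most $\sqrt{2T\log N}$.

**Step 2: Poorly observed arms at a fixed time.** Put $g_a=\rho+\log\frac{w_a}{Mp_a}$. We claim that
$$\sum_ap_a\sqrt{g_a/w_a}\le6\sqrt H. \tag{5}$$

Fix $y>0$ and let $B=\{a:g_a/w_a\ge y\}$. Define $q_a=yp_a/g_a\le p_a/w_a$ on $B$, and $q_a=0$ elsewhere. Since $G$ is undirected,
$$\sum_{a\in B}p_aw_a(q)\le\sum_{a\in B}q_aw_a(p)\le p(B).$$
Hence $B'=\{a\in B:w_a(q)\le2\}$ satisfies $p(B')\ge p(B)/2$.

The vector $q'=\frac12q\mathbf 1_{B'}$ is a packing, and $\rho+\log\frac1{Mq'_a}\ge g_a$ on $B'$. By (1),
$$2H\ge\sum_{a\in B'}q_a'g_a\ge\frac{y\,p(B)}4 .$$
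So $p(B)\le8H/y$. The left side of (5) is therefore at most $\int_0^\infty\min\{1,8H/z^2\}\,dz=2\sqrt{8H}$, which proves the claim.

By (5) and Cauchy–Schwarz, the second term of (4) is at most
$$\sqrt{6T\sqrt H\cdot V},\qquad\text{where }V=\mathbb E\sum_{t,a}\frac{s_a^2}{p_a\sqrt{g_aw_a}}. \tag{6}$$

**Step 3: Poorly observed arms over all times.** For $x\in\{1,\frac12,\frac14,\dots\}$ and an integer $k\ge0$, say that $a$ is *in class $(x,k)$* at time $t$ if
$$x/2<p_a\le x\qquad\text{and}\qquad2^k\le\frac{w_a}{Mp_a}<2^{k+1}.$$
Each arm with $p_a>0$ is in exactly one class. Let $S_{x,k}$ be the random set of arms that visit class $(x,k)$ before time $T$. We claim that
$$\mathbb E|S_{x,k}|\le\min\{2/x,\ 2\alpha_{2^{k+4}M}\}. \tag{7}$$

The first bound follows by applying the maximal inequality to each $p_a$. For the second, charge each edge inside $S_{x,k}$ to an endpoint that entered the class first.

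When $a$ first enters, its neighbors have total posterior mass at most $2^{k+1}Mx$. A neighbor that enters at that time or later must then have mass above $x/2$. By the conditional maximal inequality, $a$ is charged at most $2^{k+2}M$ edges in expectation. Thus $S_{x,k}$ spans at most $2^{k+2}M\,\mathbb E|S_{x,k}|$ edges in expectation.

Let $D=2^{k+4}M$. The expected number of arms with degree at least $D$ inside $S_{x,k}$ is then at most $\frac12\mathbb E|S_{x,k}|$. The other arms of $S_{x,k}$ number at most $\alpha_D$. This proves (7).

**Step 4: Summation.** The function $\varphi(y)=((x-y)^+)^2$ is convex and takes values in $[0,x^2]$ for $y\ge0$. Its Bregman divergence from $p_a$ to $p_a+\delta_a$ is at least $(\delta_a^-)^2\mathbf 1\{p_a\le x\}$. Telescoping from the first entrance of $a$ into the class gives
$$\mathbb E\sum_ts_a^2\,\mathbf 1\{a\text{ is in class }(x,k)\}\le x^2\,\mathbb P(a\in S_{x,k}).$$
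In this class, $p_a\sqrt{g_aw_a}\ge\frac x4\sqrt{(\rho+k)2^kMx}$. Hence
$$V\le\sum_{k\ge0}\frac4{\sqrt{(\rho+k)2^kM}}\sum_x\sqrt x\;\mathbb E|S_{x,k}| .$$
For any $n>0$, summing two geometric series gives $\sum_x\sqrt x\min\{2/x,n\}\le10\sqrt n$. Using (7) and $\rho\ge1$, we obtain
$$V\le40\sum_{k\ge0}\sqrt{\frac{32\,\beta_{k+4}}{\rho+k}}\lesssim\Phi .$$
With (4) and (6), this proves the first inequality of the theorem.

For the second, let $k_0=\lceil\log_2\frac N{M\kappa}\rceil$, so that $k_0/\rho\le2U/H$. For $k<k_0$, use $\beta_k\le6H/(\rho+k)$. For $k\ge k_0$, use $\beta_k\le N/(2^kM)\le\kappa2^{k_0-k}$. Then
$$\Phi\le\sqrt{6H}\sum_{k<k_0}\frac1{\rho+k}+4\sqrt\kappa\lesssim\sqrt H\,\log\frac{eU}H .\qquad∎$$

## 4 EXAMPLES AND APPLICATIONS

### 4.1 The Value of Additional Observations

The parameters $N$ and $\alpha$ do not determine how much a budget helps. Let $N=m^2$, $M=m$ and $T\ge N^3$. Both graphs below have $\alpha=m$.

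- **$m$ disjoint cliques of size $m$.** Here $\alpha_M=N$, so $R^\star(T)\gtrsim\sqrt{mT}$. With no budget at all, the regret is already $O(\sqrt{mT\log m})$.
- **The complete $m$-partite graph with parts of size $m$.** Here $\alpha_M\le2m$, so $\kappa\le8$ and $R^\star(T)\asymp\sqrt{T\log N}$. Removing either the edges or the budget raises the regret to $\Omega(\sqrt{mT})$.

The same budget gains at most a logarithmic factor on the first graph, and reaches the full-information rate on the second.

### 4.2 Random Graphs

**Corollary 4.1.** *Let each edge be present independently with probability $d/N$, where $1\le M\le d\le N$. With probability tending to one as $N\to\infty$, for all $T\ge N^3$,*
$$R^\star(T)\asymp\sqrt{T\Big(\frac Nd\log\frac{ed}M+\log N\Big)} .$$

For $d=N/2$ and $M=1$, the regret is thus of order $\sqrt{T\log N}$. The bound of [7] is of order $\sqrt T\log N$ on these graphs.

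*Proof.* The average degree is at most $2d$ with high probability, so Corollary 3.2 gives the lower bound.

Let $s_0=64(N/d)\log(ed)\ge64\log(eN)$. By Chernoff's bound, for $s\ge s_0$ the probability that some $s$ arms span less than half their expected number of edges is at most
$$(eN/s)^s\exp\Big(-\frac{ds(s-1)}{16N}\Big)\le(ed)^{-s}.$$
These probabilities sum to $o(1)$. So, with high probability, $\alpha_D\lesssim(N/d)(D+\log(ed))$ for all $D$.

Put $l=\log(ed/M)$, and note that $\log(ed)\le Ml$. Using also $\alpha_D\le N$, we get
$$\beta_k\lesssim\frac Nd\Big(l\,2^{-k}+\min\Big\{1,\frac d{2^kM}\Big\}\Big).$$
Lemma 2.1 gives $H\lesssim Nl/d$. Also $\Phi\le\sum_k\sqrt{\beta_k/(1+k)}\lesssim\sqrt{Nl/d}$. The first bound of Theorem 3.3 completes the proof. ∎

### 4.3 Graphs Attaining the Upper Bound

Let $G_0$ be a single arm. For $k\ge1$, the graph $G_k$ consists of $n_k=2^{2^{k+4}}$ *parts*. Each part is a disjoint union of two copies of $G_{k-1}$, and any two arms in different parts are adjacent.

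**Theorem 4.2.** *Let $K\ge1$, $G=G_K$, $M=1$ and $T\ge N^3$. Then $H\asymp\log N$, but*
$$R^\star(T)\asymp\sqrt{T\log N\,\log\log N}.$$

The graph supports $K\asymp\log\log N$ successive games with a common best arm, each of complexity $\log N$. A single packing captures only one of them.

### 4.4 Proof of Theorem 4.2

**Packing entropy.** The size $N_k$ of $G_k$ satisfies $\log_2N_k=k+2^{k+5}-32$.

A packing that meets two parts has total mass at most $2$, because each arm is adjacent to everything outside its own part. Its value is then at most $2\log(eN_k)\le50\cdot2^k$. A packing inside one part has value at most $2H(G_{k-1})$. By induction, $H(G_k)\le50\cdot2^k$.

The uniform packing gives $H\gtrsim\log N$. So $H\asymp\log N$, and Theorem 3.3 gives the upper bound.

**The adversary.** We use phases $k=K,\dots,1$, each of length $T_0=\lfloor T/K\rfloor$. All rewards in any remaining rounds are zero. Put
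$$v_k=2^{K-k},\qquad r_k=\lceil8T_0/v_k\rceil,\qquad\varepsilon^2=\frac{2^K}{2T_0}.$$
Since $T\ge N^3$, we have $\varepsilon v_k\le1$ and $\varepsilon^2r_k\le\frac92\cdot2^k\le\frac12\log n_k$.

Phase $k$ has $v_k$ mutually non-adjacent *active* copies of $G_k$, starting with $G_K$ itself. Each active copy has an independent, uniformly chosen *winning* part. The two copies of $G_{k-1}$ in that part are active in the next phase.

The comparison arm $J$ is obtained by following the winning parts and choosing between their two copies with fair coins. All winners and coins are drawn before the game. The coins do not affect the rewards.

During a phase, arms outside the active copies have reward zero. Within an active copy, the arms of a part share one Bernoulli reward, drawn independently for each part and round. Its mean is $1/2$, except that the winning part has mean $(1+\varepsilon)/2$ while the copy is *on*.

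Every active copy starts the phase on. Its *record* lists its full reward vectors from the rounds in which it is on and meets $\mathcal O_t$. The copy is switched off as soon as either

- its record has length $r_k$, or
- some part has posterior probability above $1/4$ of being the winner, given the record.

**Regret in one phase.** Condition on the earlier phases, all records, and everything the algorithm has seen. The winner of a copy then has the posterior just described, since the decisions and switches carry no further information about it. So, in each round, the algorithm plays in the winning part of a copy that is on with probability at most $1/4$.

Given the winner, a record is an initial segment of an i.i.d. sequence. Along this sequence, the largest posterior probability is a submartingale. By (2), its mean after $r_k$ terms is at most $n_k^{-1/4}\le2^{-8}$. A given copy is therefore switched off by the second rule with probability at most $1/64$.

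Let $W$ count the plays outside the active copies during the phase. A play inside an active copy extends at most one record, and any other play extends at most $v_k$ records. The fraction of copies switched off by the first rule is thus at most
$$\frac{T_0+v_kW}{r_kv_k}\le\frac18+\frac{v_kW}{8T_0}.$$

Given the run, the copy containing $J$ is uniform among the active copies. The expected regret against $J$ in the phase is therefore at least
$$\frac\varepsilon2\Big(T_0\Big(1-\frac18-\frac1{64}-\frac14\Big)-\frac{v_k\mathbb E[W]}8\Big)+\frac{\mathbb E[W]}2\ge\frac{\varepsilon T_0}4 .$$
Summing over the phases gives $K\varepsilon T_0/4\gtrsim\sqrt{K2^KT}$. Some realization of the winners and coins achieves at least this value, and it fixes both the adversary and the arm $J$. ∎

## 5 CONCLUSION

For every undirected graph, every cost-free budget $(M-1)t$ and $T\ge N^3$, the packing entropy determines the minimax regret within a factor $O(\sqrt{\log\log N})$. Both ends of this range occur. The lower bounds also show that the rate of H-INF depends on the freedom to choose the observed arms.

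We leave open an explicit parameter that is exact up to constants on all graphs, and an efficient algorithm attaining Theorem 3.3. We also do not know whether Theorem 3.1 i) holds in full for oblivious adversaries.

## REFERENCES

[1] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. 2015. Online learning with feedback graphs: Beyond bandits. In *Proceedings of COLT*.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 1, 48–77.

[3] F. Bacchiocchi, T. Cesari, and R. Colomboni. 2026. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.

[4] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Proceedings of COLT*.

[5] S. Bubeck and M. Sellke. 2020. First-order Bayesian regret analysis of Thompson sampling. In *Proceedings of ALT*.

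[6] H. Chen, Y. He, and C. Zhang. 2024. On interpolating experts and multi-armed bandits. In *Proceedings of ICML*.

[7] K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. 2023. On the minimax regret for online learning with feedback graphs. In *Proceedings of NeurIPS*.

[8] J. F. Fink and M. S. Jacobson. 1985. On $n$-domination, $n$-dependence and forbidden subgraphs. In *Graph Theory with Applications to Algorithms and Computer Science*. Wiley.

[9] T. Kocák and A. Carpentier. 2023. Online learning with feedback graphs: The true shape of regret. In *Proceedings of ICML*.

[10] T. Lattimore and C. Szepesvári. 2019. An information-theoretic approach to minimax regret in partial monitoring. In *Proceedings of COLT*.

[11] F. Liu, Z. Zheng, and N. Shroff. 2018. Analysis of Thompson sampling for graphical bandits without the graphs. In *Proceedings of UAI*.

[12] S. Mannor and O. Shamir. 2011. From bandits to experts: On the value of side-observations. In *Proceedings of NIPS*.

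[13] D. Russo and B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

[14] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. 2014. Prediction with limited advice and multiarmed bandits with paid observations. In *Proceedings of ICML*.

[15] D. Yun, A. Proutiere, S. Ahn, J. Shin, and Y. Yi. 2018. Multi-armed bandit with additional observations. *Proc. ACM Meas. Anal. Comput. Syst.* 2, 1, Article 13.

## APPENDIX A: PROOF OF LEMMA 2.1

The constant vector $1/(2N)$ is a packing, so $\kappa\ge1/2$. Every packing has $q_a\le1/M$, so $\kappa\le H$ and $\kappa\le N/M$. By Jensen's inequality, a packing of total mass $Q$ has value at most $Q\log\frac{eN}{MQ}$. This function increases on $(0,N/M]$, which gives $H\le U\le N/M$.

Let $D=2^kM$. Placing weight $1/(2D)$ on a set attaining $\alpha_D$ gives a packing of mass $\beta_k/2$. Hence $\kappa\ge\beta_0/2$. By (1), $\beta_k(\rho+(k+1)\log2)\le4H$, and so $(\rho+k)\beta_k\le6H$.

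Conversely, fix a packing $q$, and let $Q_k$ be its mass on the arms with $0<Dq_a\le1$. Select each such arm independently with probability $Dq_a/2$. A selected arm has at most $D/2$ selected neighbors in expectation, so it has fewer than $D$ with probability at least $1/2$. Keeping only these arms shows that $\alpha_D\ge DQ_k/4$, that is, $Q_k\le4\beta_k$. The case $k=0$ gives $\kappa\le4\beta_0$.

Finally, $\log\frac e{Mq_a}$ is at most twice the number of integers $k\ge0$ with $2^kMq_a\le1$. The value of $q$ is therefore at most $2\sum_kQ_k\le8\sum_k\beta_k$. ∎
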